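\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\need}{need}
\DeclareMathOperator{\dem}{dem}

\title{Hypergraph Labeling and Pebbling Are Optimal for the Smooth Evaluation of Generic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix tiling and memory scheduling decide where and when the expressions of a program are evaluated. We ask whether an algorithm can do better by ignoring the expressions and sending or storing other quantities. We work in Abelson's model of exact computation with real words and smooth local steps. For programs whose operations are generic analytic functions, the answer is no. On any number of processors, the minimum communication equals the optimum of a hypergraph labeling problem. The minimum memory, with unlimited rereading of the inputs, is given exactly by a pebble game. In particular, a complete binary tree with $2^h$ leaves needs exactly $h$ registers. For matrix programs made of generic entrywise operations and transposes, with prescribed input and output tilings, we deduce a dichotomy. An optimal protocol can be found in polynomial time if the available tilings and their transposes assign each position to at most two processors, as row and column tilings do. Otherwise the problem is NP-hard.
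\end{abstract}

\tableofcontents

\section{Introduction}
A distributed matrix program communicates whenever an operand is stored in one place and needed in another. Banerjee, Ding and Reeser \cite{BDR} model this by labeling each matrix with a tiling and counting the retilings that the expressions force. They also study how to order the expressions so that few values are in memory at once. They prove both problems NP-hard.

Both models assume that the machine works with the values named in the program. The user, however, only asks for the outputs. A processor could send a combination of several values, or several processors could evaluate an expression jointly without any of them seeing all its arguments. Such methods can save a great deal. Suppose that each of three processors holds all but one of three blocks of $m$ numbers, a different block for each, and that the program evaluates a quadratic form in all the numbers. Gathering the arguments takes $m$ words. But every monomial is known to some processor, so two words suffice. Similarly, any polynomial can be evaluated in two registers, one monomial at a time.

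These savings use the algebra of the operations. This suggests our question: \emph{if the operations have no special structure, do the combinatorial models give the true cost of the program?} For exact computation with smooth steps and generic analytic operations, we show that suitable versions of them do.
\begin{itemize}
\item The minimum number of words communicated is the optimum of a hypergraph labeling problem whose labels are sets of processors (Theorem~\ref{thm:comm}).
\item For matrix programs made of entrywise operations and transposes, the difficulty of finding an optimal protocol depends on one number. This is the largest number $\rho$ of processors to which the available input and output tilings and their transposes assign a single position. The problem is polynomial for $\rho\le2$ and NP-hard for $\rho\ge3$. In the latter case the best approximation ratio is $\rho/2$ under the Unique Games Conjecture (Theorem~\ref{thm:tiling}).
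\item The feasible schedules of reads and memory use are exactly those of a pebble game on the program (Theorem~\ref{thm:memory}).
\end{itemize}
A single function of two variables can serve as the generic operation for all programs at once. Ordinary sums and products are not generic, and for them a labeling gives only an upper bound. We prove no lower bounds for approximate computation or for communication measured in bits.

\subsection{Problem Formulation}
We work with scalar values until Section~\ref{sec:tiling}. Throughout, smooth means $C^\infty$.

\subsubsection{Operations}
A \emph{library} is a countable family of real analytic functions $\R^k\to\R$, where the arity $k\ge1$ may vary. A \emph{program} is a finite DAG whose vertex set $V$ consists of \emph{inputs} $I$ and \emph{gates} $W$. Each gate $v$ has an operation $g_v$ from the library and an ordered list $\arg(v)$ of arguments, with one incoming arc for each place in the list. Repeated arguments are allowed. We assume that gates with the same operation and the same list have been merged.

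For $z\in\R^I$, let $f_u(z)$ be the value of the vertex $u$, and let $\pi_v(z)$ be the tuple of values of $\arg(v)$. Thus $f_v=g_v(\pi_v)$. The point $z$ is \emph{generic} if the numbers
\[
(\partial^\alpha g_v)(\pi_v(z)),\qquad v\in W,\quad |\alpha|\ge1,
\]
are algebraically independent over $\Q$. The library is \emph{generic} if every program over it has a generic point. Lemma~\ref{lem:generic} shows that this is the typical case.

\subsubsection{Partitioning Schemes}
There are $p$ processors. Each input is \emph{held} by a nonempty set of processors. Each vertex $u$ is \emph{demanded} by a possibly empty set $\dem(u)$ of processors. When discussing communication we assume that there is no dead code: every gate has a directed path to a demanded vertex. Paths of length zero are always allowed.

Consider the hypergraph with an edge $\{v\}\cup\arg(v)$ for each gate $v$. A \emph{labeling} assigns a nonempty set $X(v)\subseteq[p]$ to each vertex, where an input is labeled by its set of holders. Define
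\[
\need(u)=\dem(u)\cup\bigcup_{v:\,u\in\arg(v)}X(v),
\qquad
C_q(X)=|\{u: q\in\need(u)\setminus X(u)\}|,
\]
and let $\kappa=\min_X\sum_q C_q(X)$.

A labeling can be executed in topological order. The processors in $X(u)$ hold or evaluate $u$, and one of them sends its value to each processor in $\need(u)\setminus X(u)$. Processor $q$ then receives $C_q(X)$ words.

\subsubsection{Cost Model}
Let $U\subseteq\R^I$ be a nonempty open set. A \emph{smooth circuit} on $U$ is a finite sequence of \emph{steps}. Step $t$ has a \emph{view} $y_t$, which is a tuple of inputs and earlier results, and a \emph{result} $m_t=\varphi_t(y_t)$. Here $\varphi_t$ is any real function that is smooth on an open set containing $y_t(U)$. It may depend on the program and the library in any way.

A \emph{protocol} is a smooth circuit in which each step belongs to a processor. The view of the step consists of the inputs which that processor holds and the words it has received so far. The result is either output or sent to one other processor, at the cost of one word. Each processor must output $f_u$, correctly on all of $U$, for every $u$ that it demands.

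The set $U$ may be arbitrarily small. Our lower bounds therefore also cover algorithms that branch on a bounded number of comparisons, since such an algorithm follows a single branch on some open set.

\section{Related Work}
The tiling and memory occupancy problems come from \cite{BDR}. Eisenhofer et al.\ \cite{EJKP} prove further hardness results for layout selection, and Papp et al.\ \cite{PBY} study partitioning and scheduling with replication. Hypergraph models of communication \cite{CA,BDKS} and lower bounds for computation DAGs \cite{BSS} concern algorithms that evaluate the prescribed operations. Theorem~\ref{thm:comm} removes this restriction for generic operations.

The smooth model is due to Abelson \cite{Ab}, who bounded two-party communication by the rank of a mixed Hessian. Luo and Tsitsiklis \cite{LT} developed its algebraic version, and Chen \cite{Ch} gave lower bounds for networks of processors. We know of no earlier exact formula that covers all DAGs and all numbers of processors. Two-party bounds cannot give one. In the three-processor example above, $\kappa=m$, but one word suffices for any operation once two of the processors are merged.

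For memory, Cook et al.\ \cite{CMWBS} proved the pebbling bound for tree evaluation by deterministic \emph{thrifty} branching programs, which consult an operation only at its true arguments. Reductions to pebbling are also known when the operations are calls to a random oracle \cite{DNW}. Over finite alphabets, Cook and Mertz \cite{CM} beat the pebbling bound for arbitrary operations. Corollary~\ref{cor:tree} shows that no such saving is possible in exact smooth computation, even when the algorithm knows the operations in advance.

Differential constraints on superpositions go back to Hilbert and Ostrowski; see Filom et al.\ \cite{FKF} for history and recent results. We borrow three classical ideas: passing from a superposition to its first variation \cite{VH}, linearizing by derivations of a field \cite{In}, and Abel's method of eliminating unknown functions by differentiation (see \cite{PP}). Our main new tool is Lemma~\ref{lem:lift}, from which both exact characterizations follow.

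The optimization techniques in Section~\ref{sec:tiling} are known. The labeling problem on two processors is a form of the replication cut \cite{LKCH}. The ratio $\rho/2$ comes from Lov\'asz's theorem on vertex covers of $\rho$-partite hypergraphs \cite{Lo}. Mizutani \cite{Mi} extended it to monotone submodular cost allocation, with a matching reduction from that vertex cover problem. What is new here is that the ratio is measured against all smooth protocols.

\section{Generic Operations and a Lifting Lemma}
We first check that generic libraries exist. Give the entire functions with real Taylor coefficients the topology of uniform convergence on compact sets.

\begin{lemma}\label{lem:generic}
For any prescribed arities, the generic libraries form a residual subset of the space of libraries of entire functions. Over a generic library, the generic points of every program are dense.
\end{lemma}
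\begin{proof}
Fix a program and a nonzero integer polynomial in finitely many of the quantities $(\partial^\alpha g_v)(\pi_v(z))$ with $|\alpha|\ge1$. Denote its value by $P(g,z)$. There are countably many such choices.

Assign distinct real numbers to the vertices, and let $z$ consist of the numbers assigned to the inputs. Gates with the same operation then have different argument tuples. By Hermite interpolation, there is a library $g^*$ of polynomials that produces the assigned values, with any prescribed values of finitely many derivatives at each gate. So we can arrange $P(g^*,z)\ne0$. For any $g$, the function $s\mapsto P((1-s)g+sg^*,z)$ is analytic and not identically zero. Hence the open set $\{g:P(g,z)\ne0\}$ is dense. The space of libraries is completely metrizable, and the first assertion follows.

If $g$ is generic, each $P(g,\cdot)$ is a nonzero analytic function. The non-generic points thus form a countable union of null sets.
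\end{proof}

For the rest of this section, fix a program over a generic library. Give the $j$th arc into a gate $v$ the weight $(\partial_jg_v)(\pi_v)$. Let $a_{u,v}$ be the sum, over directed paths from $v$ to $u$, of the product of the arc weights. Then $a_{u,i}=\partial f_u/\partial z_i$ for $i\in I$. At a generic point, $a_{u,v}\ne0$ whenever there is a path from $v$ to $u$.

For $A\subseteq I$ and $P\subseteq V$, let $\mu_A(P)$ be the maximum number of vertex-disjoint paths from $A$ to $P$. The next fact is standard \cite{Li}.

\begin{lemma}\label{lem:rank}
The matrix $(a_{u,i})_{u\in P,\,i\in A}$ has rank at most $\mu_A(P)$ everywhere, with equality at generic points.
\end{lemma}
\begin{proof}
By Menger's theorem, some $\mu_A(P)$ vertices meet all paths from $A$ to $P$. The values on $P$ are smooth functions of the values of these vertices and the inputs outside $A$. This gives the upper bound. Now take $\mu_A(P)$ disjoint paths. The minor indexed by their endpoints is an integer polynomial in the arc weights. It equals $\pm1$ when the arcs of these paths have weight $1$ and all other arcs have weight $0$. So it is nonzero at a generic point.
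\end{proof}

We will use two facts from calculus. First, finitely many smooth matrix-valued functions all have constant rank on some nonempty open subset of their common domain. Second, if a smooth map $y$ has constant rank and $df\in\spn(dy)$ everywhere, then locally $f$ is a smooth function of $y$. Here $\spn(dy)$ is the span of the differentials of the entries of $y$.

Write $F\equiv_{z,r}G$ if $F$ and $G$ have the same derivatives of all orders $0,\dots,r$ at $z$. The following lemma says that certain expansions are impossible.

\begin{lemma}\label{lem:elim}
Let $f,c_1,\dots,c_s$ be smooth functions and $y_1,\dots,y_s$ smooth maps on a nonempty open set $U$. Let $L_0,\dots,L_s$ be smooth vector fields with $L_tf=1$ for $t\ge0$ and $L_ty_t=0$ for $t\ge1$. Then there are $r\ge1$ and a nonempty open $U'\subseteq U$ such that
\[
(f-f(z))^r\not\equiv_{z,r}\sum_{t=1}^s c_tF_t(y_t)
\]
for all $z\in U'$ and all polynomials $F_1,\dots,F_s$.
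\end{lemma}
\begin{proof}
We construct linear differential operators $\Delta_0,\dots,\Delta_s$, on successively smaller open sets, such that $\Delta_t$ annihilates $c_jF(y_j)$ for all $j\le t$ and all polynomials $F$. Put $\Delta_0=L_0$. Given $\Delta_{t-1}$, the product and chain rules give
\[
\Delta_{t-1}\big(c_tF(y_t)\big)=\sum_\alpha e_\alpha\,(\partial^\alpha F)(y_t),
\]
where $e=(e_\alpha)$ is a finite vector of smooth functions that does not depend on $F$.

Let $r_t\ge0$ be the largest integer such that $e,L_te,\dots,L_t^{r_t-1}e$ are linearly independent at some point of the current open set. Pass to the open subset where they are independent. There $L_t^{r_t}e=\sum_{j<r_t}\beta_jL_t^je$, and the $\beta_j$ are smooth by Cramer's rule. Define
\[
\Delta_t=\Big(L_t^{r_t}-\sum_{j<r_t}\beta_jL_t^j\Big)\Delta_{t-1}.
\]
Since $L_t$ annihilates every function of $y_t$, we have $\Delta_t(c_tF(y_t))=0$. The earlier terms remain annihilated.

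Let $r=1+r_1+\dots+r_s$, and let $U'$ be the final open set. The operator $\Delta_s$ equals $L_s^{r_s}\cdots L_1^{r_1}L_0$ plus terms of order less than $r$. Since $L_tf=1$, it sends $(f-f(z))^r$ to a function with value $r!$ at $z$. It sends the right-hand side to zero. As its order is at most $r$, the two sides cannot agree to order $r$ at $z$.
\end{proof}

On the other hand, a circuit that computes values of the program produces such expansions. Regard a smooth circuit as a DAG whose arc weights are the partial derivatives $(\partial_j\varphi_t)(y_t)$. Let $c_{o,t}$ be the sum, over paths from step $t$ to step $o$, of the product of the arc weights.

\begin{lemma}\label{lem:var}
Consider a smooth circuit on $U$, a generic point $z\in U$, a gate $v$, and an integer $r\ge1$. Let $h$ be a polynomial of the same arity as $g_v$, with $h(0)=0$. There are polynomials $F_t$, one for each step, such that whenever $m_o=f_u$ on $U$,
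\[
a_{u,v}\;h(\pi_v-\pi_v(z))\equiv_{z,r}\sum_t c_{o,t}F_t(y_t).
\]
\end{lemma}
\begin{proof}
A hat denotes a formal Taylor series with its constant term removed. We expand $f_u$, $\pi_w$, $m_t$ and $y_t$ at $z$, each $g_w$ at $\pi_w(z)$, and each $\varphi_t$ at $y_t(z)$. Then $\hat f_w=\hat g_w(\hat\pi_w)$ and $\hat m_t=\hat\varphi_t(\hat y_t)$.

The coefficients of all the series $\hat g_w$ are algebraically independent, so they are part of a transcendence basis of $\R$ over $\Q$. In characteristic zero, arbitrary values on a transcendence basis extend to a derivation of the field. Hence there is a derivation $\delta:\R\to\R$ which, applied to each coefficient, gives
\[
\delta\hat g_v=h,\qquad \delta\hat g_w=0\quad(w\ne v).
\]
For formal series $G,H_1,\dots,H_k$ without constant terms,
\[
\delta\big(G(H)\big)=(\delta G)(H)+\sum_j(\partial_jG)(H)\,\delta H_j.
\]
This needs no continuity of $\delta$, because each coefficient of $G(H)$ is an integer polynomial in finitely many coefficients of $G$ and $H$.

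The series of an input is a single variable with coefficient $1$, so $\delta$ annihilates it. Applying the formula repeatedly, first in the program and then in the circuit, gives
\[
\delta\hat f_u=a_{u,v}\,h(\hat\pi_v),\qquad
\delta\hat m_o=\sum_tc_{o,t}\,(\delta\hat\varphi_t)(\hat y_t),
\]
where $a_{u,v}$ and $c_{o,t}$ stand for their full Taylor series at $z$. If $m_o=f_u$, the left-hand sides are equal. Take for $F_t$ the truncation of $\delta\hat\varphi_t$ at degree $r$, recentered at $y_t(z)$.
\end{proof}

We now combine the last two lemmas. At a point $z$, define for each step $t$
\[
D_t=\{u\in V:df_u(z)\in\spn(dy_t(z))\},\qquad
W_t=\{v\in W:\arg(v)\subseteq D_t\}.
\]
We say that step $t$ \emph{owns} the gates in $W_t$. The chain rule gives $W_t\subseteq D_t$.

Let $x_u$, for $u\in V$, be the coordinate forms on $\R^V$. For a gate $v$ with arguments $u_1,\dots,u_k$, put
\[
\varepsilon_v=x_v-\sum_j(\partial_jg_v)(\pi_v(z))\,x_{u_j}.
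\]
By triangularity, the forms $x_i$ ($i\in I$) and $\varepsilon_v$ ($v\in W$) are a basis, and
\begin{equation}\label{eq:basis}
x_u=\sum_{i\in I}a_{u,i}(z)\,x_i+\sum_{v\in W}a_{u,v}(z)\,\varepsilon_v.
\end{equation}
A vector in $\R^V$ describes an independent perturbation of every value in the program, and $\varepsilon_v$ measures the error introduced at $v$. The next lemma says that any circuit can follow all these perturbations, using the error at a gate only in steps that own it.

\begin{lemma}[Lifting]\label{lem:lift}
For every smooth circuit on $U$, there are a generic point $z\in U$ and linear forms $\ell_t$ on $\R^V$, one for each step, with the following property. Let $\ell(y_t)$ be the tuple obtained from $y_t$ by replacing each input $z_i$ by $x_i$ and each result $m_j$ by $\ell_j$. Then
\[
\Lambda_t=\spn\big(\ell(y_t)\cup\{\varepsilon_v:v\in W_t\}\big)
\]
contains $\ell_t$, and contains $x_u$ for every $u\in D_t$.
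\end{lemma}
\begin{proof}
Shrink $U$ so that all the maps $y_t$ and $(y_t,f_u)$ have constant rank. The sets $D_t$ and $W_t$ are then independent of the point. After shrinking again, $f_u$ is a smooth function of $y_t$ whenever $u\in D_t$. For each such pair $(t,u)$, append a step $o$ with view $y_t$ and result $f_u$, and write $u(o)=u$. Let $\mathcal O$ be the set of appended steps. For each gate $v$ and each step $t$, original or appended, define
\[
\mathbf a_v=(a_{u(o),v})_{o\in\mathcal O},\qquad
\mathbf c_t=(c_{o,t})_{o\in\mathcal O}.
\]
Shrink $U$ once more so that, for each $v$, the family $\{\mathbf c_t:t\text{ owns }v\}$ has constant rank, both with and without $\mathbf a_v$. We claim that
\begin{equation}\label{eq:span}
\mathbf a_v\in\spn\{\mathbf c_t:t\text{ owns }v\}\quad\text{at every point of }U.
\end{equation}

Suppose this fails for $v$. Then it fails at every point of $U$. Rescaling the component of $\mathbf a_v$ orthogonal to the span gives a smooth map $\lambda:U\to\R^{\mathcal O}$ with $\lambda\cdot\mathbf a_v=1$ and with $\lambda\cdot\mathbf c_t=0$ whenever $t$ owns $v$.

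Take a generic point $z_0\in U$. If $t$ does not own $v$, the vectors $\xi$ with $\xi\cdot d\pi_v(z_0)\in\spn(dy_t(z_0))$ form a proper subspace. So do those with $\xi\cdot d\pi_v(z_0)=0$, by Lemma~\ref{lem:rank}. Choose $\xi$ outside these finitely many subspaces, and put $f=\xi\cdot\pi_v$. Near $z_0$, let $L_0=\nabla f/|\nabla f|^2$. For each step $t$ that does not own $v$, rescale the component of $\nabla f$ orthogonal to the gradients of the entries of $y_t$. This gives a smooth vector field $L_t$ near $z_0$ with $L_tf=1$ and $L_ty_t=0$.

Apply Lemma~\ref{lem:elim} to these steps, with coefficients $\lambda\cdot\mathbf c_t$, to obtain $r$ and $U'$. Choose a generic $z'\in U'$, and apply Lemma~\ref{lem:var} at $z'$ with $h(\zeta)=(\xi\cdot\zeta)^r$. Multiply the relation for $o$ by $\lambda_o$ and sum over $\mathcal O$. The steps that own $v$ drop out, leaving
\[
(f-f(z'))^r\equiv_{z',r}\sum_{t:\,v\notin W_t}(\lambda\cdot\mathbf c_t)\,F_t(y_t).
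\]
This contradicts Lemma~\ref{lem:elim}, and proves \eqref{eq:span}.

Now fix a generic $z\in U$. By \eqref{eq:span}, there are numbers $b_{t,v}$, zero unless $v\in W_t$, with $\mathbf a_v(z)=\sum_tb_{t,v}\mathbf c_t(z)$. Define recursively
\[
\ell_t=\nabla\varphi_t(y_t(z))\cdot\ell(y_t)+\sum_{v\in W_t}b_{t,v}\,\varepsilon_v.
\]
Then $\ell_t\in\Lambda_t$. For $o\in\mathcal O$, expanding the recursion and using \eqref{eq:basis} gives
\[
\ell_o=\sum_{i\in I}\frac{\partial m_o}{\partial z_i}(z)\,x_i
+\sum_{v\in W}\Big(\sum_tc_{o,t}(z)\,b_{t,v}\Big)\varepsilon_v=x_{u(o)}.
\]
The step $o$ appended for $(t,u)$ has the same view as $t$. Hence $x_u\in\Lambda_o=\Lambda_t$.
\end{proof}

\section{Communication as Hypergraph Labeling}
We can now replace an arbitrary protocol by a labeling, without increasing the number of words received by any processor.

\begin{theorem}\label{thm:comm}
Consider a program without dead code over a generic library, on any number of processors. For every smooth protocol in which each processor $q$ receives $R_q$ words, there is a labeling $X$ with $C_q(X)\le R_q$ for all $q$. In particular, the minimum cost of a smooth protocol is exactly $\kappa$.
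\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:lift} to the protocol. By induction on $t$, every $\Lambda_t$ lies in the span of the forms $x_i$ with $i\in I$ and the forms $\varepsilon_w$ with $w$ owned by some step. Let $v$ be any gate. Choose a demanded vertex $u$ reachable from $v$, and a step $o$ that outputs $f_u$. Then $u\in D_o$, so $x_u\in\Lambda_o$. The coefficient $a_{u,v}(z)$ in \eqref{eq:basis} is nonzero. Therefore some step owns $v$. Let $\omega(v)$ be the processor of one such step.

Fix a processor $q$, and let $A_q$ be the set of inputs that it does not hold. Let $P_q$ consist of the vertices it demands and the arguments of the gates $v$ with $\omega(v)=q$. For $u\in P_q$, the differential $df_u(z)$ lies in the span of the $dz_i$ with $i\notin A_q$ and the differentials of the $R_q$ received words. Lemma~\ref{lem:rank} gives $\mu_{A_q}(P_q)\le R_q$. By Menger's theorem, some set $K_q$ of at most $R_q$ vertices meets every path from $A_q$ to $P_q$.

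Call a vertex $u$ \emph{available} to $q$ if $K_q$ meets every path from $A_q$ to $u$. Label each gate by
\[
X(v)=\{q:\text{all arguments of }v\text{ are available to }q\}.
\]
This set contains $\omega(v)$, so it is nonempty.

Suppose $q\in\need(u)$ and $u\notin K_q$. By construction, $u$ is available to $q$. If $u$ is an input, the path of length zero shows that $u\notin A_q$, so $q\in X(u)$. If $u$ is a gate, every path from $A_q$ to an argument of $u$ extends to $u$, and must therefore meet $K_q$. Again $q\in X(u)$. Thus only vertices of $K_q$ contribute to $C_q(X)$, and $C_q(X)\le R_q$.

Conversely, executing an optimal labeling is a protocol of cost $\kappa$ on all of $\R^I$.
\end{proof}

\begin{remark}
For a fixed DAG and fixed $p$, the minimum cost is also $\kappa$ for almost all polynomial operations of sufficiently large degree. Indeed, a protocol with fewer than $\kappa$ words needs at most $2p|V|$ steps. The integer $r$ constructed in Lemma~\ref{lem:elim} is bounded in terms of the number and lengths of the views, and Lemma~\ref{lem:var} needs $\delta$ to be prescribed only up to degree $r$. So the proof uses algebraic independence only up to a bounded order. In large enough degree, the interpolation in Lemma~\ref{lem:generic} shows that each of the countably many forbidden relations is a nontrivial polynomial condition on the coefficients.
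\end{remark}

\section{Matrix Tiling and Approximation Hardness}\label{sec:tiling}
Fix $N$ and $p$. A \emph{tiling} is a map $t:[N]^2\to[p]$, and its transpose is the map $(i,j)\mapsto t(j,i)$. Let $\T$ be a nonempty set of tilings closed under transposition, and put
\[
\rho(\T)=\max_{i,j}|\{t(i,j):t\in\T\}|.
\]
A row tiling and the corresponding column tiling give $\rho\le2$, for every $p$. So do a block tiling and its transpose. All four together can give $\rho=4$.

A \emph{matrix program} is a sequence of expressions $A=g(B_1^{\pm T},\dots,B_k^{\pm T})$ on $N\times N$ matrices, each defining a new matrix. Here $B^{\pm T}$ is $B$ or $B^T$, and the operation $g$ is applied entrywise. Each input matrix is supplied in one or more tilings from $\T$, and each output matrix is demanded in one or more tilings from $\T$. There is no restriction, of balance or otherwise, on intermediate data. We obtain a scalar program by making each entry a vertex, merging equal gates and deleting dead code. Let $\mathsf{COMM}(\T)$ be the problem of finding a smooth protocol of minimum cost for a given matrix program.

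For hardness we use a result of Guruswami, Sachdeva and Saket \cite{GSS}. For each fixed $k\ge3$, minimum vertex cover in $k$-uniform $k$-partite hypergraphs, with the partition given, is NP-hard (as they note, this was known earlier). Under the Unique Games Conjecture, it is NP-hard to approximate within $k/2-\epsilon$ for every $\epsilon>0$.\footnote{A proof of the conjecture has been announced \cite{OAI}. We keep it as a hypothesis.}

\begin{theorem}\label{thm:tiling}
Fix a generic library containing a binary operation, and let $\rho=\rho(\T)$.
\begin{enumerate}
\item If $\rho\le2$, then $\mathsf{COMM}(\T)$ can be solved in polynomial time.
\item If $\rho\ge3$, then $\mathsf{COMM}(\T)$ is NP-hard and has a polynomial-time $\rho/2$-approximation. Under the Unique Games Conjecture, it is NP-hard to approximate within $\rho/2-\epsilon$ for every $\epsilon>0$.
\end{enumerate}
\end{theorem}
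\begin{proof}
By Theorem~\ref{thm:comm}, the optimum is $\kappa$. The scalar program is a disjoint union of pieces, one for each set of positions $\{(i,j),(j,i)\}$, and $\kappa$ is additive over the pieces. Since $\T$ is closed under transposition, the processors that hold or demand anything in a piece lie in $\{t(i,j):t\in\T\}$. Replacing every other processor by one of these in all labels does not increase the total cost. So each piece can be solved on $k\le\rho$ processors.

\medskip\noindent\emph{The algorithm.} A piece with $k=1$ has cost zero. For $k\ge2$, use variables $s_{v,q}\in[0,1]$ and $w_{u,q}\ge0$. For an input $v$, fix $s_{v,q}$ to be $1$ if $q$ holds $v$, and $0$ otherwise. Minimize $\sum_{u,q} w_{u,q}$ subject to
\begin{align*}
\textstyle\sum_q s_{v,q}&\ge1 &&(v\in W),\\
s_{u,q}+w_{u,q}&\ge s_{v,q} &&(u\in\arg(v)),\\
s_{u,q}+w_{u,q}&\ge1 &&(q\in\dem(u)).
\end{align*}
This linear program is a relaxation of the labeling problem.

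Let $\gamma$ be uniform in $(0,1)$. Split the processors into pairs and, if $k$ is odd, one triple. Give each pair the numbers $\gamma$ and $1-\gamma$. Give the triple the numbers $\gamma$, $\gamma'=(\gamma+\frac12)\bmod1$, and $\frac32-\gamma-\gamma'$. Each number is uniform on the unit interval, and their sum is $k/2$. Multiplying by $2/k$ gives thresholds $\theta_q$, each uniform in $(0,2/k)$, with sum $1$.

Set $X(v)=\{q:s_{v,q}\ge\theta_q\}$. Almost surely these sets are nonempty and are correct on the inputs. If $q\in\need(u)\setminus X(u)$, then $s_{u,q}<\theta_q\le s_{u,q}+w_{u,q}$. This event has probability at most $kw_{u,q}/2$. Hence the expected cost is at most $k/2$ times the optimum. Only polynomially many labelings arise as $\gamma$ varies, and we take the best. For $k=2$ it is optimal.

\medskip\noindent\emph{Hardness.} Let $\rho\ge3$. Choose $t_1,\dots,t_\rho\in\T$ that take distinct values at some position, and let $b\ge1$ be the number of positions where they do. Let $H$ be a $\rho$-uniform $\rho$-partite hypergraph with parts $V_1,\dots,V_\rho$, edge set $E\ne\emptyset$, and minimum vertex cover size $\nu$. Let $M$ be a positive integer, and put $R=M\sum_j|V_j|$.

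For each vertex in $V_j$, create $M$ input matrices, supplied in every $t_l$ with $l\ne j$. For each edge, list the $\rho M$ matrices of its vertices, and repeat the list $R$ times to obtain $B_1,\dots,B_{R\rho M}$. Create a new input $A_0$, supplied in all of $t_1,\dots,t_\rho$, and a chain $A_l=g(A_{l-1},B_l)$, where $g$ is the binary operation. Demand the last matrix of the chain in $t_1$. The chain consists of $R$ \emph{rounds} of $\rho M$ expressions. There are no transposes, so we can treat each position separately.

At a position where two of the tilings agree, one processor holds every input. The cost there is at most $|E|$.

At a position where all the tilings differ, call their processors $1,\dots,\rho$. Take a minimum cover, and for each of its vertices in $V_j$ send the $M$ corresponding entries to processor $j$. Every chain can now be evaluated on one processor. So the cost is at most $M\nu+|E|$.

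Suppose a labeling of this position costs less than $M\nu$, and hence less than $R$. Then each chain has a round in which every gate $u$ satisfies $\need(u)\subseteq X(u)$. A processor $j$ that evaluates the last gate of this round must evaluate the whole round. It therefore receives all $M$ entries belonging to the vertex of the edge that lies in $V_j$. The vertices obtained in this way cover $H$, so the cost is at least $M\nu$, a contradiction.

Summing over the positions gives
\[
bM\nu\le\kappa\le bM\nu+N^2|E|.
\]
For $M>N^2|E|$ we have $\nu=\lfloor\kappa/(bM)\rfloor$, which proves NP-hardness. For $M\ge N^2|E|/\eta$, an $\alpha$-approximation of $\kappa$ gives an $\alpha(1+\eta)$-approximation of $\nu$. Taking $\eta$ small proves the last assertion.
\end{proof}

Part 1 is consistent with the hardness of the binary tiling problem in \cite{BDR}, where every matrix must be tiled by rows or by columns. An optimal protocol may use neither. Consider $A=g(B_1,B_1^T,\dots,B_m,B_m^T)$, with inputs and output tiled by rows, and let rows $i$ and $j$ lie on different processors. Evaluating $A_{ij}$ and $A_{ji}$ by rows or by columns costs at least $2m$ words. Evaluating both on one processor and returning one result costs $m+1$.

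\section{Memory Occupancy as a Pebble Game}
The memory occupancy problem of \cite{BDR} allows the expressions to be reordered. We now also allow an algorithm to reread inputs, to recompute values, and to store arbitrary smooth combinations of what it has seen.

A \emph{schedule} is a sequence of triples $(i_t,S_t,O_t)$, for $1\le t\le T$. At time $t$ the algorithm reads the input $i_t$, outputs the vertices in $O_t\subseteq V$, and keeps $S_t$ real numbers. A \emph{register algorithm} with this schedule, on a nonempty open set $U$, starts from the empty state $\sigma_0$ and makes smooth updates
\[
\sigma_t=\Phi_t(\sigma_{t-1},z_{i_t})\in\R^{S_t}.
\]
Each $f_u$ with $u\in O_t$ must be a smooth function of $(\sigma_{t-1},z_{i_t})$ on $U$. The algorithm uses $\max_tS_t$ \emph{registers}.

The corresponding game depends only on the DAG. For $P\subseteq V$, define
\[
\cl(P)=\{u\in V:\mu_I(P\cup\{u\})=\mu_I(P)\}.
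\]
A \emph{pebbling} for the schedule is a sequence of vertex sets $P_0=\emptyset,P_1,\dots,P_T$ such that
\begin{equation}\label{eq:pebble}
|P_t|\le S_t,\qquad P_t\cup O_t\subseteq\cl(P_{t-1}\cup\{i_t\})\qquad(1\le t\le T).
\end{equation}
By Lemma~\ref{lem:rank}, at a generic point $\cl(P)$ is the set of vertices whose differentials are spanned by those of $P$. A move may thus evaluate gates, and may also solve for arguments from known results.

\begin{theorem}\label{thm:memory}
For a program over a generic library, a schedule has a smooth register algorithm on some nonempty open set if and only if it has a pebbling.
\end{theorem}
\begin{proof}
Suppose a pebbling is given. By Lemma~\ref{lem:rank}, each map $(f_u)_{u\in P}$ has constant rank $\mu_I(P)$ near a generic point. On a small enough neighborhood, every value in $\cl(P)$ is therefore a smooth function of the values in $P$. Let $\sigma_t$ list the values of $P_t$, padded with zeros. By \eqref{eq:pebble}, this is a register algorithm.

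Conversely, regard a register algorithm as a smooth circuit. At time $t$ it has one step for each coordinate of $\sigma_t$, or one dummy step if $S_t=0$. These steps share the view $y_t=(\sigma_{t-1},z_{i_t})$. Apply Lemma~\ref{lem:lift}, and write $D_t,W_t,\Lambda_t$ for the objects belonging to this view. Then $O_t\subseteq D_t$. The $S_t$ forms $\ell(\sigma_t)$ attached to the coordinates of $\sigma_t$ lie in $\Lambda_t$.

Identify $\R^P$ with the vectors in $\R^V$ that are supported on $P$. We construct the pebbling backwards from $P_T=\emptyset$, maintaining the condition
\begin{equation}\label{eq:inj}
\text{the linear map $\ell(\sigma_t)$ is injective on $\R^{P_t}$.}
\end{equation}
This condition implies $|P_t|\le S_t$. At $t=0$ it forces $P_0=\emptyset$.

Given $P_t$, put $Q=P_t\cup D_t$. Suppose a vector in $\R^Q$ is annihilated by $\Lambda_t$. It vanishes on $D_t$, because $x_u\in\Lambda_t$ for $u\in D_t$. So it lies in $\R^{P_t}$, and it is zero by \eqref{eq:inj}. Consequently the matrix with columns indexed by $Q$, whose rows are the forms $\varepsilon_v$ ($v\in W_t$) and the forms in $\ell(y_t)$, has full column rank.

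The forms $\varepsilon_v$ with $v\in W_t$ are linearly independent and are supported on $D_t\subseteq Q$. Extend these rows to a nonsingular square matrix using rows from $\ell(y_t)$. Laplace expansion along the rows $\varepsilon_v$ gives a set $B\subseteq Q$ with two properties:
\begin{enumerate}
\item[(a)] the rows $\varepsilon_v$ ($v\in W_t$) form a nonsingular matrix on the columns $B$;
\item[(b)] $\ell(y_t)$ is injective on $\R^{Q\setminus B}$.
\end{enumerate}
Set $P_{t-1}=Q\setminus(B\cup\{i_t\})$. We have $\ell(y_t)=(\ell(\sigma_{t-1}),x_{i_t})$, and $x_{i_t}$ vanishes on $\R^{P_{t-1}}$. So (b) gives \eqref{eq:inj} at time $t-1$.

By the chain rule, substituting $df_u(z)$ for each $x_u$ turns every $\varepsilon_v$ into zero. By (a), these relations express the differentials of $B$ in terms of those of $Q\setminus B$. Hence
\[
P_t\cup O_t\subseteq Q\subseteq\cl(Q\setminus B)\subseteq\cl(P_{t-1}\cup\{i_t\}),
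\]
which proves \eqref{eq:pebble}.
\end{proof}

For trees, the path argument of Paterson and Hewitt \cite{PH} applies to this game.

\begin{corollary}\label{cor:tree}
Over a generic library, computing the root of a complete binary tree with $2^h$ distinct inputs, $h\ge1$, takes exactly $h$ registers. The lower bound holds for every smooth register algorithm, however often it reads the inputs.
\end{corollary}
\begin{proof}
For the upper bound, read the leaves from left to right and store the roots of the maximal completed subtrees.

For the lower bound, we first show that the root lies in $\cl(P)$ if and only if $P$ meets every path from a leaf to the root. If $P$ meets all these paths, its values determine the root. If $P$ misses the path from a leaf $i$, then no value in $P$ depends on $z_i$, whereas the root has a nonzero derivative in $z_i$ at generic points.

Take a pebbling from Theorem~\ref{thm:memory}, and let $t$ be the first time at which $\cl(P_{t-1}\cup\{i_t\})$ contains the root. The root is not in $\cl(P_{t-1})$. This is clear for $t=1$, and follows from \eqref{eq:pebble} at time $t-1$ otherwise. So $P_{t-1}$ misses the path from $i_t$ to the root and meets the path from every other leaf. It must contain a vertex in each of the $h$ disjoint subtrees hanging from the missed path. Thus $S_{t-1}\ge h$.
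\end{proof}

\begin{remark}
Corollary~\ref{cor:tree} fails for polynomial operations, where two registers suffice, and its analogue over finite alphabets fails by \cite{CM}. We do not know whether Theorem~\ref{thm:comm} has a finite analogue. For a fixed program whose operations are random functions on $w$-bit words, known to all processors, must every protocol send $(\kappa-o(1))w$ bits as $w\to\infty$?
\end{remark}

\end{document}
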